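# On Stationary Data, Lipschitz Terminal Velocity Matching Scales Exactly for Bernoulli Fields, Even When the Flow Map Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Terminal Velocity Matching (TVM) bounds the Wasserstein error of a one-step generator by its training loss, provided the network is Lipschitz. We determine which data admit such generators as the resolution grows. The data are growing crops of a bounded stationary random field, errors are measured per pixel, and the Lipschitz constant may not depend on the resolution.

We prove that the best limiting 2-Wasserstein error, over all architectures, equals the Ornstein distance from the data to the class of Bernoulli fields. TVM with windowed networks comes within a factor of two, so it scales exactly when the data are Bernoulli.

This can hold even though no such network approximates the flow map. We compute the best limiting error for the flow map, and construct a Bernoulli field on which it is nearly that of a blank image. At infinitely many resolutions, this failure extends to Lipschitz constants as large as a small power of the dimension. With the ground-truth velocity and early stopping, the initial velocity error stays large on that field. In contrast, the terminal velocity error and the Wasserstein error can be made small together on every Bernoulli field. All results concern population losses, not training dynamics.

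## 1 Introduction

*For which data can a one-step generator keep both its accuracy and its Lipschitz constant as images grow larger and videos grow longer?* Terminal Velocity Matching (Zhou et al., 2025) raises this question. Its Wasserstein bound contains no factor of the dimension, but it depends exponentially on the Lipschitz constant of the learned velocity. Zhou et al. modify the transformer to control that constant, and regard the change as non-restrictive. Their theorem does not say when the resulting bound can be small.

We answer the question for bounded stationary random fields, a standard model of textures, audio and long videos. The answer is the class of *Bernoulli* fields from ergodic theory: those that can be approximated, per pixel, by shift-invariant functions of white noise. Outside this class, every generator with a resolution-independent Lipschitz constant has an error floor, even if it uses global attention. We compute the floor exactly. Inside the class, TVM reaches any accuracy.

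The usual explanation for the success of a flow map model is that it learns the ground-truth trajectories. We show that this explanation can fail at scale. The map from data to noise always has a limit as the resolution grows, but the limit need not be invertible. We construct a Bernoulli field for which the limiting noise predicts almost none of the data. No uniformly Lipschitz family then approximates the flow map. Every guarantee that passes through displacement error, including the original TVM bound, becomes uninformative for such families.

The same example separates the two ways of differentiating a flow map. Against the ground-truth velocity, a small *initial* velocity error forces the network to reproduce the flow map. A small *terminal* velocity error does not, because the network may nudge its noise and then follow a different exact trajectory. We prove that this freedom suffices on every Bernoulli field.

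## 2 Preliminaries: Flow Matching on Stationary Fields

**Data.** Let $X=(X_i)_{i\in\mathbb Z^d}$ be a stationary random field with values in $[-1,1]$. At resolution $N$, a data point $x_0$ is the restriction of $X$ to $\Lambda_N=\{1,\dots,N\}^d$. Its law is $p=p^N$ and its dimension is $D=N^d$. We use the per-pixel quantities
$$\|y\|^2=\mathbb E|y|^2/D,\qquad W=W_2/\sqrt D .$$
A family of maps $G_N$ is *uniformly Lipschitz* if its Euclidean Lipschitz constants are bounded in $N$. For maps with time arguments, we mean the Lipschitz constant in the spatial variable, bounded also over those times.

**Flow matching.** Let $\xi$ and $z$ be standard Gaussian vectors. Put $x_t=(1-t)x_0+t\xi$, with law $p_t$, and $v=\xi-x_0$. The denoiser and the ground-truth velocity are
$$m(x,t)=\mathbb E[x_0\mid x_t=x],\qquad u(x,t)=\mathbb E[v\mid x_t=x]=\frac{x-m(x,t)}{t}.$$
The flow map $\psi(\cdot,t,s)$ of $u$ exists for all $t,s\in(0,1]$ and sends $p_t$ to $p_s$. Since $\|u(x_t,t)\|\le\|v\|\le\sqrt2$, the limit $\psi(z,1,0)$ exists and
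$$\|\psi(z,1,\tau)-\psi(z,1,0)\|\le\sqrt2\,\tau. \tag{1}$$

**Terminal Velocity Matching.** A network $F_\theta$ defines a velocity $u_\theta(x,s)=F_\theta(x,s,s)$ and a map $\psi_\theta(x,t,s)=x+(s-t)F_\theta(x,t,s)$. We require the map to be absolutely continuous in $s$. Let $q_\theta$ be the law of $\psi_\theta(z,1,0)$. The per-time loss for one-step generation is
$$\mathcal L_s(\theta)=\|\partial_s\psi_\theta(z,1,s)-u_\theta(\psi_\theta(z,1,s),s)\|^2+\|u_\theta(x_s,s)-v\|^2 .$$
Its minimum is $c(s)=\|u(x_s,s)-v\|^2$. If $u_\theta(\cdot,s)$ is $L(s)$-Lipschitz, the Grönwall argument of Zhou et al. (2025) and Boffi et al. (2025) gives
$$W(q_\theta,p)\le\|\psi_\theta(z,1,0)-\psi(z,1,0)\|\le\mathcal C(\theta):=\int_0^1e^{\int_0^sL}\sqrt{2(\mathcal L_s(\theta)-c(s))}\,ds. \tag{2}$$
The middle term is the *displacement error*. We recall the proof in Appendix A.3.

**Bernoulli fields.** A *factor of i.i.d.* is a field $Y_i=\varphi((Z_{i+j})_{j\in\mathbb Z^d})$, where $Z$ is an i.i.d. Gaussian field and $\varphi$ is measurable. For stationary fields $X,Y$ with marginals $p^N,q^N$, set
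$$\bar d(X,Y)=\sup_NW(p^N,q^N)=\lim_NW(p^N,q^N).$$
The two expressions agree because a coupling on a large cube restricts to couplings on its subcubes. This is the quadratic Ornstein distance (Gray et al., 1975). Define
$$\beta(X)=\inf\{\bar d(X,Y):\ Y\text{ is a }[-1,1]\text{-valued factor of i.i.d.}\}.$$
We call $X$ *Bernoulli* if $\beta(X)=0$. This agrees with the usual notion (Ornstein, 1974; Ornstein and Weiss, 1987). Only Corollary 6 uses that fact.

## 3 Scaling Terminal Velocity Matching

**The cost of Lipschitz control.** The first result applies to every architecture and every training objective.

**Theorem 1 (Exact Wasserstein floor).**

**(a)** Every uniformly Lipschitz family $G_N$, with Gaussian inputs of any dimension, satisfies
$$\liminf_N W(\operatorname{law}G_N(z),p^N)\ge\beta(X).$$
For every $\varepsilon>0$, some uniformly Lipschitz convolutional family has $\limsup_NW\le\beta(X)+\varepsilon$.

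**(b)** Suppose $X$ takes finitely many values. Let $h_N=H(p^N)/D$ and let $h=\lim_Nh_N$ be the entropy rate. For every $N$ and every $L$-Lipschitz $G$,
$$W(\operatorname{law}G(z),p^N)\ge\beta(X)-L\sqrt{2(h_N-h)} .$$

A fixed number of uniformly Lipschitz sampling steps is again uniformly Lipschitz, with or without fresh Gaussian noise. The floor therefore applies to few-step samplers too.

**Windowed networks.** Cut $\Lambda_N$ into tiles along a grid of side $n$. A network is *windowed* if it acts on each tile separately. Let $p^{[n]}$ be the product of the marginals of $p$ on the tiles, and write $m^{[n]},u^{[n]},\psi^{[n]}$ for its denoiser, velocity and flow map. The minimum of $\mathcal L_s$ over windowed networks is
$$c_n(s)=\|u^{[n]}(x_s,s)-v\|^2 .$$
Let $\mathcal C_n$ be the right side of (2) with $c_n$ in place of $c$.

**Theorem 2 (TVM at every resolution).**

**(a)** Every windowed network with Lipschitz velocity satisfies
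$$W(q_\theta,p)\le\mathcal C_n(\theta)+W(p^{[n]},p).$$

**(b)** For every $n$ and $\tau\in(0,1)$, some uniformly Lipschitz windowed family satisfies $\mathcal C_n\le2\tau$ and $\int_0^1(\mathcal L_s-c_n(s))\,ds\le2\tau$.

**(c)** The effect of windowing satisfies
$$\limsup_n\limsup_NW(p^{[n]},p)\le2\beta(X),\qquad \lim_n\limsup_N\int_0^1(c_n-c)\,ds=0 .$$

Consequently, $X$ is Bernoulli if and only if, for every $\varepsilon>0$, some uniformly Lipschitz family has both excess loss $\int_0^1(\mathcal L_s-c(s))\,ds$ and Wasserstein error at most $\varepsilon$ for all large $N$.

Parts (b) and (c) make the excess loss small for *every* stationary field. On data that are not Bernoulli, the loss can therefore approach its optimum while the Wasserstein error stays at least $\beta(X)$.

## 4 When the Flow Map Does Not Scale

**The limiting flow map.** Theorem 2 compares the network with the flow map of $p^{[n]}$. We now ask whether it can approximate the true flow map. Write $X^\tau=(1-\tau)X+\tau\xi$ for the noised field on all of $\mathbb Z^d$, so that $x_\tau=X^\tau|_{\Lambda_N}$.

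**Theorem 3 (Exact displacement floor).** Fix $\tau\in(0,1)$. There is an i.i.d. Gaussian field $Z$, which is a shift-equivariant function of $X^\tau$, such that
$$\|\psi(x_\tau,\tau,1)-Z|_{\Lambda_N}\|\to0 .$$
Define $\Delta_\tau(X)^2=\mathbb E\operatorname{Var}(X_0^\tau\mid Z)$. Every uniformly Lipschitz family satisfies
$$\liminf_N\|G_N(z)-\psi(z,1,\tau)\|\ge\Delta_\tau(X).$$
For every $\varepsilon>0$, some uniformly Lipschitz convolutional family has $\limsup$ at most $\Delta_\tau(X)+\varepsilon$.

Flow matching thus extracts white noise from every noised stationary field. Its flow map scales exactly when this extraction is invertible, that is, when it is an isomorphism of measure-preserving systems. The Bernoulli property does not ensure this.

**Theorem 4 (A Bernoulli field whose flow map does not scale).** For every $d\ge1$ and $\kappa\in(0,1)$, there is a Bernoulli field $X$ on $\mathbb Z^d$, with values in $[-1,1]$, such that
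$$\liminf_N\|G_N(z)-\psi(z,1,\tau)\|\ge\kappa-\sqrt2\,\tau\qquad(0\le\tau<1/2)$$
for every uniformly Lipschitz family. Along one fixed sequence of resolutions $N_k\to\infty$, the same bound holds whenever $\operatorname{Lip}(G_N)\le D^{1/(45(d+2))}$.

At $\tau=0$ the blank output $G_N=0$ has error at most $1$, so Lipschitz networks barely improve on it. By (2), every uniformly Lipschitz family has $\liminf_N\mathcal C(\theta)\ge\kappa$ on this field. Theorem 2 nevertheless gives TVM networks with arbitrarily small excess loss and Wasserstein error.

**Idea of the construction.** A Lipschitz approximation of the flow map yields a denoiser that keeps working when the noise increases slightly. A good error-correcting code has no such denoiser, because decoding fails abruptly. We repeatedly add faint random parity checks over longer and longer blocks. Each round sharpens the decoding threshold while changing the field very little in $\bar d$. The limit is Bernoulli, and its threshold becomes arbitrarily sharp.

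## 5 Connection to Prior Works

To compare objectives on equal terms, we give both the ground-truth velocity and stop at a time $\tau\in(0,1/2)$.

**MeanFlow.** Consistency training and MeanFlow (Song et al., 2023; Geng et al., 2025) differentiate in the initial time. For a $C^1$ map $g(x,t)$ with $g(x,\tau)=x$, the generator is $g(\cdot,1)$ and the error is
$$\mathcal E_{\rm init}(g)=\int_\tau^1\|\partial_tg(x_t,t)+\nabla g(x_t,t)\,u(x_t,t)\|^2dt .$$
Replacing $u$ by $v$ can only increase it, by Jensen's inequality.

**Terminal velocity.** TVM and Physics Informed Distillation (Tee et al., 2024) differentiate in the terminal time and evaluate the velocity at the model's own output. For a map $Y(z,s)$ with $Y(z,1)=z$, the generator is $Y(\cdot,\tau)$ and the error is
$$\mathcal E_{\rm term}(Y)=\int_\tau^1\|\partial_sY(z,s)-u(Y(z,s),s)\|^2ds .$$

**Theorem 5 (Terminal versus initial velocity).**

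**(a)** If $X$ is Bernoulli, then for every $\varepsilon>0$ some uniformly Lipschitz family $Y$ satisfies, for all large $N$,
$$\mathcal E_{\rm term}(Y)\le\varepsilon,\qquad W(\operatorname{law}Y(z,\tau),p_\tau)\le\varepsilon .$$

**(b)** For every $X$, if $g(\cdot,1)$ is uniformly Lipschitz, then $\liminf_N\mathcal E_{\rm init}(g)\ge\Delta_\tau(X)^2$. For the field of Theorem 4, $\Delta_\tau(X)\ge\kappa-\sqrt2\,\tau$.

Zhou et al. introduce evaluation at the model's output as a stand-in for evaluation on the true trajectory. Here the substitution is essential, since the error on the true trajectory also dominates the displacement error.

Theorem 5 compares attainable loss values against the ground-truth velocity. It does not say that stop-gradient MeanFlow training must fail. With the windowed velocity $u^{[n]}$ in place of $u$, the windowed flow map makes both errors zero.

## 6 Related Works

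**Guarantees for flow maps.** Boffi et al. (2024, 2025) and Zhou et al. (2025) bound Wasserstein error through displacement error. Huang et al. (2024) avoid the exponential factor for smooth ODE samplers, at a polynomial cost in the dimension. Shen et al. (2026) and Nath et al. (2026) prove convergence of idealized training in function space, with an exponential Lipschitz factor for the terminal objective that the initial objective avoids. We ask instead which losses and errors are attainable under a Lipschitz constraint, and in that comparison the terminal objective has the advantage.

**Limits of stable generators.** Najafgholizadeh and Afsharchi (2026) derive limitations of convolutional samplers from the fact that their outputs are factors of i.i.d. Theorem 1 assumes neither locality nor equivariance. El Alaoui et al. (2022) rule out stable samplers for a low-temperature spin glass. Ghio et al. (2024) identify first-order transitions in denoising as an obstacle to flow-based sampling in mean-field models. In Theorem 4, accurate local samplers exist and only the flow map is obstructed.

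**Ergodic theory and coding.** The case $\beta=0$ of Theorem 1 is a close relative of the characterization of Bernoulli processes by concentration (Marton and Shields, 1994). Lemma 2 is a form of almost block independence (Shields, 1979). Lemma 1 uses the standard one-sided bound for heat-flow transport (Kim and Milman, 2012; Mikulincer and Shenfeld, 2023). The abrupt denoising threshold of good codes is known (Merhav et al., 2010), as is the construction of stationary codes by successive small corrections (Kieffer, 1981). To our knowledge, the two exact floors and Theorems 4 and 5 are new.

## 7 Examples

**A camera moving over a fixed scene.** Color the sites of $\mathbb Z^j$ by independent fair bits, and let a camera perform a simple random walk. Each frame records the latest step and the color now in view, encoded as one of finitely many values in $[-1,1]$. This is a stationary video in which revisited places must look the same.

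**Corollary 6.** For $j\ge3$, this process is Bernoulli, so Theorem 2 gives arbitrary accuracy. For $j\in\{1,2\}$, we have $\beta>0$. In those two cases, generating $N$ frames with error at most $\beta/2$ requires a Lipschitz constant $\Omega(N^{1/4})$ and $\Omega(\sqrt{\log N})$, respectively.

**The Ising model.** A phase transition in the data does not by itself obstruct the flow map.

**Proposition 7.** For the plus state of the nearest-neighbor ferromagnetic Ising model on $\mathbb Z^d$, at every positive temperature, $\Delta_\tau(X)=0$ for all $\tau\in(0,1)$.

The proof adapts a classical monotone coupling argument (see Häggström et al., 2002). Nam et al. (2022) use a stochastic denoising process to build factors of i.i.d. for the Ising model on trees.

## 8 Conclusion

For bounded stationary data, resolution-independent Lipschitz control costs exactly the distance to the Bernoulli class, and windowed TVM pays at most twice that. Approximating the flow map is a strictly stronger requirement than generating the data. Against the ground-truth velocity, the initial velocity error imposes this requirement and the terminal velocity error does not.

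Our positive results give no rate for the window size or the Lipschitz constant in terms of the accuracy. We do not treat conditioning, guidance or optimization. The field in Theorem 4 has dependence at all scales, and we do not know whether a finite-range example exists.

## References

- Boffi, Albergo, Vanden-Eijnden (2024). Flow map matching. arXiv:2406.07507.
- Boffi, Albergo, Vanden-Eijnden (2025). How to build a consistency model. arXiv:2505.18825.
- den Hollander, Steif (1997). Mixing properties of the generalized $T,T^{-1}$-process. *J. Anal. Math.*
- Dvoretzky, Erdős (1951). Some problems on random walk in space. *Second Berkeley Symposium.*
- El Alaoui, Montanari, Sellke (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. *FOCS.*
- Geng, Deng, Bai, Kolter, He (2025). Mean flows for one-step generative modeling. *NeurIPS.*
- Ghio, Dandi, Krzakala, Zdeborová (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS.*
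- Gray, Neuhoff, Shields (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.*
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory.*
- Häggström, Jonasson, Lyons (2002). Coupling and Bernoullicity in random-cluster and Potts models. *Bernoulli.*
- Huang, Huang, Lin (2024). Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.
- Kalikow (1982). $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. of Math.*
- Katznelson, Weiss (1972). Commuting measure-preserving transformations. *Israel J. Math.*
- Kieffer (1981). Zero-error stationary coding over stationary channels. *Z. Wahrsch. Verw. Gebiete.*
- Kim, Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*
- Marton, Shields (1994). The positive-divergence and blowing-up properties. *Israel J. Math.*
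- Merhav, Guo, Shamai (2010). Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory.*
- Mikulincer, Shenfeld (2023). On the Lipschitz properties of transportation along heat flows. *GAFA Seminar Notes.*
- Najafgholizadeh, Afsharchi (2026). Infinite worlds from one example. arXiv:2611.01048.
- Nam, Sly, Zhang (2022). Ising model on trees and factors of IID. *Comm. Math. Phys.*
- Nath, Stanic, Bose, Gidel, Bertrand (2026). On the stability and convergence of flow map training. arXiv:2610.20674.
- Ornstein (1974). *Ergodic Theory, Randomness, and Dynamical Systems.* Yale University Press.
- Ornstein, Weiss (1987). Entropy and isomorphism theorems for actions of amenable groups. *J. Anal. Math.*
- Polyanskiy, Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory.*
- Shen, Goldstein, Wang, Puli, Ranganath (2026). How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
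- Shields (1979). Almost block independence. *Z. Wahrsch. Verw. Gebiete.*
- Song, Dhariwal, Chen, Sutskever (2023). Consistency models. *ICML.*
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA.*
- Tee et al. (2024). Physics informed distillation for diffusion models. *TMLR.*
- Zhou, Parger, Haque, Song (2025). Terminal Velocity Matching. arXiv:2511.19797.

## A Theorems and Derivations

### A.1 Tools

We use three published results.

1. **Transport inequality** (Talagrand, 1996). A standard Gaussian law $q$ satisfies $W_2^2(\nu,q)\le2\,\mathrm{KL}(\nu\|q)$ for all $\nu$. Lifting $d\nu/dq$ to the input space shows that an $L$-Lipschitz image of a standard Gaussian satisfies the same inequality with constant $2L^2$.
2. **I-MMSE identity** (Guo et al., 2005). For $y=\sqrt\gamma\,x+\xi$, we have $\frac{d}{d\gamma}I(x;y)=\frac12\mathbb E|x-\mathbb E[x\mid y]|^2$.
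3. **Rokhlin lemma for $\mathbb Z^d$** (Katznelson and Weiss, 1972). For every $n$ and $\varepsilon>0$, there is a random family of disjoint translates of $\Lambda_n$ which is a factor of i.i.d. and covers each site with probability at least $1-\varepsilon$.

For a law $\mu$ on $[-1,1]^{\Lambda_n}$, fill the cubes of such a packing with independent samples of $\mu$ and put zeros elsewhere. The resulting field $\operatorname{Pack}_\varepsilon(\mu)$ is a factor of i.i.d.

We also use *convolutional approximation*. Every square-integrable function $\varphi$ of an i.i.d. Gaussian field is an $L^2$ limit of bounded Lipschitz functions $\varphi'$ of finitely many coordinates. We can keep their values in $[-1,1]$ when $\varphi$ has such values. If $\varphi'$ reads $k$ coordinates, sliding it over $\Lambda_N$ with zero padding gives a map with Lipschitz constant at most $\sqrt k\operatorname{Lip}(\varphi')$. Padding affects only $o(D)$ outputs.

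**Lemma 1 (Stability toward noise).** For any data law on $[-1,1]^D$, any absolutely continuous curve $y_r$, any point $x$ and $0<s\le t\le1$,
$$\frac{|\psi(x,s,t)-y_t|}{t}\le\frac{|x-y_s|}{s}+\int_s^t\frac{|\dot y_r-u(y_r,r)|}{r}\,dr .$$
In particular, $\psi(\cdot,s,t)$ is $(t/s)$-Lipschitz.

*Proof.* The matrix $\nabla m(x,r)=(1-r)r^{-2}\operatorname{Cov}(x_0\mid x_r=x)$ is positive semidefinite, so $m(\cdot,r)$ is monotone. Put $e_r=(\psi(x,s,r)-y_r)/r$. Then
$$\dot e_r=-\frac{m(\psi(x,s,r),r)-m(y_r,r)}{r^2}-\frac{\dot y_r-u(y_r,r)}{r}.$$
The first term has nonpositive inner product with $e_r$. Integrating the resulting bound on $\frac d{dr}|e_r|$ proves the claim. ∎

The formula for $\nabla m$ also shows that $u^{[n]}(\cdot,r)$ is $(\tau^{-1}+n^d\tau^{-3})$-Lipschitz for $r\ge\tau$. For fixed $n$ and $\tau$, its flow on $[\tau,1]$ is therefore uniformly Lipschitz in both directions.

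### A.2 Proof of Theorem 1

**Part (b).** Let $\mathcal A$ be the alphabet of $X$. Clipping $G$ to $[-1,1]^D$ increases neither its Lipschitz constant nor its error, so we assume this has been done. Let $q$ be the law of $G(z)$. We compare $X$ with $\operatorname{Pack}_\varepsilon(q)$ on a large cube $\Lambda_K$.

Take the packing independent of $X$ and condition on it. Let $B_1,\dots,B_k$ be its cubes that lie inside $\Lambda_K$, and let $f$ be the fraction of $\Lambda_K$ outside them. Since $h=\inf_Kh_K$,
$$H(X_{B_1},\dots,X_{B_k})\ge K^d(h-f\log|\mathcal A|).$$
Each $X_{B_j}$ has law $p^N$, and $kN^d\le K^d$. Hence
$$\mathrm{KL}\big(\operatorname{law}(X_{B_1},\dots,X_{B_k})\,\big\|\,(p^N)^{\otimes k}\big)\le K^d(h_N-h+f\log|\mathcal A|).$$

Apply an optimal transport kernel from $p^N$ to $q$ independently on each cube. This costs at most $W(p^N,q)$ per pixel. By data processing, the new law obeys the same relative entropy bound with respect to $q^{\otimes k}$.

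The law $q^{\otimes k}$ is an $L$-Lipschitz image of a Gaussian, so the transport inequality applies to it. Each site outside the cubes needs to move by at most $2$. The conditional law of $\operatorname{Pack}_\varepsilon(q)$ on $\Lambda_K$ is thus within
$$W(p^N,q)+L\sqrt{2(h_N-h+f\log|\mathcal A|)}+2\sqrt f$$
of $p^K$.

By convexity of $W^2$ and Minkowski's inequality, the unconditional law satisfies this bound with $\mathbb Ef\le\varepsilon+O(N/K)$ in place of $f$. Letting $K\to\infty$ and then $\varepsilon\to0$ gives
$$\beta(X)\le W(p^N,q)+L\sqrt{2(h_N-h)} .$$

**Part (a).** Round $X$ to a finite grid with error at most $\delta$. This changes $\beta$ and each Wasserstein error by at most $\delta$. Apply (b) to the rounded field, then let $N\to\infty$ and $\delta\to0$. This gives the lower bound.

For the upper bound, choose a factor of i.i.d. within $\beta(X)+\varepsilon/2$ of $X$ and apply convolutional approximation. ∎

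### A.3 Proof of Theorem 2

**Lemma 2 (Block independence).** Let $b_n=\limsup_NW(p^{[n]},p)$. Then $\limsup_nb_n\le2\beta(X)$. If $X$ is Bernoulli and $\varepsilon_n\to0$, then also $\bar d(\operatorname{Pack}_{\varepsilon_n}(p^n),X)\to0$.

*Proof.* Fix $\delta>0$. Choose a $[-1,1]$-valued factor of i.i.d. $Y$ that reads only a window of some radius $r$, with $\bar d(X,Y)\le\beta+\delta$.

Take disjoint $n$-cubes in $\Lambda_N$ that miss a fraction $f$ of its sites. Let $\pi$ be any law on $[-1,1]^{\Lambda_N}$ under which these cubes carry independent samples of $p^n$. We move from $p^N$ to $\pi$ in four steps.

1. Replace $X$ by $Y$, at cost at most $\beta+\delta$.
2. Recompute $Y$ on each cube, using the original noise inside that cube and fresh noise outside. The cubes become independent, and at most a fraction $2dr/n$ of their sites change.
3. Transport the law on each cube to $p^n$, at cost at most $\beta+\delta$.
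4. Redraw the remaining sites from their conditional law under $\pi$.

It follows that
$$W(\pi,p^N)\le2(\beta+\delta)+2\sqrt{2dr/n}+2\sqrt f .$$
For a grid, $f=O(n/N)$. For a random packing, condition on it and average, using $\mathbb Ef\le\varepsilon_n+O(n/N)$. Let $N\to\infty$, $n\to\infty$ and $\delta\to0$, in that order. ∎

Write $\rho_N(t)=\|x_0-m(x_t,t)\|$ and $\rho(t)^2=\mathbb E\operatorname{Var}(X_0\mid X^t)$.

**Lemma 3 (Denoisers are local).** For $t\in(0,1]$, we have $\rho_N(t)\ge\rho(t)$ and $\rho_N(t)\to\rho(t)$. For any offset of the grid,
$$\lim_N\|m^{[n]}(x_t,t)-m(x_t,t)\|=e_n(t):=\sqrt{\rho_n(t)^2-\rho(t)^2}.$$
In particular, $e_n\le1$ and $e_n\to0$ pointwise.

*Proof.* Observing more sites cannot increase the expected conditional variance. This gives $\rho_N\ge\rho$.

For each $r$, all but $o(D)$ sites have their radius-$r$ window inside $\Lambda_N$. By martingale convergence, the expected conditional variance given that window tends to $\rho^2$ as $r\to\infty$. Thus $\rho_N\to\rho$.

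Finally, orthogonality gives $\|m^{[n]}-m\|^2=\|x_0-m^{[n]}\|^2-\rho_N^2$. The first term tends to $\rho_n^2$, since all but $o(D)$ sites lie in full tiles. ∎

**Proof of (2).** Let $A_s$ be the terminal residual in $\mathcal L_s$, and let $B_s=(u_\theta-u)(\psi(z,1,s),s)$. The difference $\delta_s=\psi_\theta(z,1,s)-\psi(z,1,s)$ satisfies $\delta_1=0$ and
$$|\dot\delta_s|\le|A_s|+|B_s|+L(s)|\delta_s|.$$
Grönwall's and Minkowski's inequalities give
$$\|\delta_0\|\le\int_0^1e^{\int_0^sL}(\|A_s\|+\|B_s\|)\,ds .$$
Since $\|A_s\|^2+\|B_s\|^2=\mathcal L_s-c(s)$, this proves (2).

**Part (a).** The loss of a windowed network depends on the data only through the tile marginals. It is therefore the same for $p$ and $p^{[n]}$. Apply (2) to the data law $p^{[n]}$ and use the triangle inequality.

**Part (b).** Take
$$u_\theta(x,s)=\mathbf 1_{\{s>\tau\}}u^{[n]}(x,s),\qquad \psi_\theta(x,t,s)=\psi^{[n]}(x,t\vee\tau,s\vee\tau).$$
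This is the exact flow of $u_\theta$, so the terminal residual vanishes. The network $F_\theta$ is a time average of $u_\theta$ along this flow, and is therefore uniformly Lipschitz. Moreover,
$$\mathcal L_s-c_n(s)=\mathbf 1_{\{s\le\tau\}}\|u^{[n]}(x_s,s)\|^2\le2\cdot\mathbf 1_{\{s\le\tau\}},$$
and $L(s)=0$ for $s\le\tau$. Both bounds follow.

**Part (c).** The first statement is Lemma 2. For the second, note that $0\le c_n(s)-c(s)\le2$. By Lemma 3, this difference tends to $e_n(s)^2/s^2$ as $N\to\infty$. Apply dominated convergence in $N$ and then in $n$.

The final equivalence follows from (a)–(c) in one direction and from Theorem 1 in the other. ∎

### A.4 Proof of Theorem 3

Put $z_N=\psi(x_\tau,\tau,1)$. It is standard Gaussian, and $\psi(z_N,1,\tau)=x_\tau$.

The curve $r\mapsto\psi(x_\tau,\tau,r)$ has marginals $p_r$. Its residual with respect to $u^{[n]}$ is $(m^{[n]}-m)/r$. Apply Lemma 1 to the law $p^{[n]}$, and then Lemma 3. This gives
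$$\limsup_N\|z_N-\psi^{[n]}(x_\tau,\tau,1)\|\le\epsilon_n:=\int_\tau^1\frac{e_n(r)}{r^2}\,dr,\qquad\epsilon_n\to0. \tag{3}$$

**Construction of $Z$.** For each of the $n^d$ offsets of the grid in $\mathbb Z^d$, apply the resolution-$n$ map $\psi(\cdot,\tau,1)$ to $X^\tau$ on every cube. Let $Z^n$ be the average of these $n^d$ fields. It is a shift-equivariant function of $X^\tau$.

On $\Lambda_N$, each field in the average agrees with the corresponding $\psi^{[n]}(x_\tau,\tau,1)$ outside $o(D)$ sites. At those sites both have second moment $1$. By (3),
$$\limsup_N\|z_N-Z^n|_{\Lambda_N}\|\le\epsilon_n .$$
Stationarity then gives $(\mathbb E|Z_0^n-Z_0^{n'}|^2)^{1/2}\le\epsilon_n+\epsilon_{n'}$. So $Z^n$ converges sitewise in $L^2$ to a shift-equivariant function $Z$ of $X^\tau$, and $\|z_N-Z|_{\Lambda_N}\|\to0$.

Restrict this coupling to disjoint translates of a fixed cube. The marginal of $Z$ on that cube is then at Wasserstein distance zero from the standard Gaussian. Hence $Z$ is i.i.d. Gaussian.

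**The floor.** For a uniformly Lipschitz family,
$$\|G_N(z)-\psi(z,1,\tau)\|=\|G_N(z_N)-x_\tau\|=\|G_N(Z|_{\Lambda_N})-x_\tau\|+o(1).$$
The last norm is at least $\Delta_\tau$, because $G_N(Z|_{\Lambda_N})$ is a function of $Z$. Convolutional approximation of $\mathbb E[X_0^\tau\mid Z]$ makes its $\limsup$ at most $\Delta_\tau+\varepsilon$. ∎

### A.5 Proof of Theorem 4

We first bound displacement error from below using only the denoising error.

**Lemma 4.** For any data law on $[-1,1]^D$, any $L$-Lipschitz $G$ and $0<\tau<t\le1$,
$$\|G(z)-\psi(z,1,\tau)\|\ge\rho_N(t)-\sqrt2\,\tau-L\int_\tau^t\frac{\rho_N(r)}{r^2}\,dr .$$

*Proof.* The straight path $x_r=(1-r)x_0+r\xi$ has residual $v-u(x_r,r)=(m(x_r,r)-x_0)/r$. Put $z=\psi(x_\tau,\tau,1)$ and $z'=\psi(x_t,t,1)$. Two applications of Lemma 1 give
$$\|z-z'\|\le\frac{\|\psi(x_\tau,\tau,t)-x_t\|}{t}\le\int_\tau^t\frac{\rho_N(r)}{r^2}\,dr .$$
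Since $G(z')$ is a function of $x_t$,
$$\rho_N(t)\le\|x_0-G(z')\|\le\|x_0-x_\tau\|+\|x_\tau-G(z)\|+L\|z-z'\| .$$
Finally, $\|x_0-x_\tau\|\le\sqrt2\,\tau$ and $x_\tau=\psi(z,1,\tau)$. ∎

**Information notation.** Let $x\sim\mu$ on $[-1,1]^D$ and $y=\sqrt\gamma\,x+\xi$. Define
$$I_\mu(\gamma)=\frac{I(x;y)}D,\qquad M_\mu(\gamma)=\|x-\mathbb E[x\mid y]\|^2,\qquad R_\mu(\gamma)=\frac{H(x\mid y)}D,$$
the last only for finitely supported $\mu$. The function $M_\mu$ is nonincreasing and at most $1$, and $I_\mu'=M_\mu/2$.

Time $t$ corresponds to $\sqrt\gamma=(1-t)/t$, so that $M_{p^N}(\gamma)=\rho_N(t)^2$. For a field, write $M_X(\gamma)=\rho(t)^2$. Let $M_{\pm a}$ denote the error for the uniform law on $\{-a,a\}$.

We need a continuity estimate of the kind proved by Polyanskiy and Wu (2016):
$$|I_\mu(\gamma)-I_\nu(\gamma)|\le6\,W(\mu,\nu)\qquad(0\le\gamma\le2). \tag{4}$$
To prove it, let $q$ be the density of $y$ under $\nu$. Then
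$$D\,I_\mu\le\mathbb E_\mu[-\log q(y)]-\tfrac D2\log(2\pi e),$$
with equality for $\mu=\nu$. At a point $\sqrt\gamma\,x+\xi$ with $x\in[-1,1]^D$, we have $|\nabla\log q|\le|\xi|+2\sqrt{\gamma D}$. Integrating along the segments of an optimal coupling gives $I_\mu-I_\nu\le(\sqrt\gamma+2\gamma)W(\mu,\nu)$. Symmetry yields (4).

**Lemma 5 (Sharpening a threshold).** Let $X$ be a nonconstant, finite-valued factor of i.i.d. with $\sup|X|\le1-a$, where $a>0$. Let $\gamma_0\in(0,1]$. Suppose that
$$\max\{M_X(\gamma_0),M_{\pm a}(\gamma_0)\}>\kappa^2,\qquad R_{p^{n_0}}(\gamma_0)<\gamma_0a^2/4\quad\text{for some }n_0 .$$
Then there is $\tilde\gamma\in(0,\gamma_0)$ with the following property. For every sufficiently large $d$-th power $J$, put $\gamma'=\tilde\gamma-J^{-1/5}$. There is a finite-valued factor of i.i.d. $X'$ such that:

1. $\sup|X'|\le\sup|X|+a$ and $\bar d(X,X')\le2a$;
2. $M_{X'}(\gamma')>\kappa^2$;
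3. on some cube with between $J$ and $J^{d+2}$ sites, the marginal $\mu'$ of $X'$ has $R_{\mu'}(\gamma')=O(J^{-1/5})$.

The implied constant does not depend on $J$.

*Proof.* **Step 1: add independent signs.** By Lemma 2, choose a multiple $n$ of $n_0$ with $b_n<a/2$. Put $\mu=p^n$ and $h_n=H(\mu)/n^d>0$. Conditional entropy is subadditive, so
$$h_n-I_\mu(\gamma_0)=R_\mu(\gamma_0)<\gamma_0a^2/4 .$$

Let $\nu$ be the law of $x+a\omega$, where $x\sim\mu$ and $\omega$ is an independent uniform sign vector. Revealing $\omega$ or $x$ to the estimator shows that $M_\nu\ge\max\{M_\mu,M_{\pm a}\}$. Since $M_\mu\ge M_X$, we get $c_*:=M_\nu(\gamma_0)>\kappa^2$.

For $y=\sqrt{\gamma_0}(x+a\omega)+\xi$, the chain rule gives
$$n^d(I_\nu(\gamma_0)-I_\mu(\gamma_0))=I(\omega;y)\ge\sum_iI(\omega_i;y_i).$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$I(\omega_i;y_i)\ge\tfrac12\mathbb E\big[\mathbb E[\omega_i\mid y_i]^2\big]\ge\frac{(\mathbb E\,\omega_iy_i)^2}{2\,\mathbb Ey_i^2}\ge\frac{\gamma_0a^2}{4}.$$
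Thus $I_\nu(\gamma_0)>h_n$. As $I_\nu(0)=0$, there is $\tilde\gamma\in(0,\gamma_0)$ with $I_\nu(\tilde\gamma)=h_n$.

Put $\gamma''=\tilde\gamma+J^{-1/4}$. The slope of $I_\nu$ on $[0,\gamma_0]$ is at least $c_*/2$. So for large $J$,
$$I_\nu(\gamma')\le h_n-\tfrac{c_*}2J^{-1/5},\qquad I_\nu(\gamma'')\ge h_n+\tfrac{c_*}2J^{-1/4}. \tag{5}$$

**Step 2: turn the signs into parity checks.** Let $S\sim P:=\mu^{\otimes J}$ fill a cube of side $N=nJ^{1/d}$. Draw a codebook consisting of an independent uniform sign vector $\omega(s)$ for each possible value $s$ of $S$. Given the codebook, let $\mu_J$ be the law of $A=S+a\omega(S)$.

Averaged over codebooks, $\mu_J$ equals $\nu^{\otimes J}$. Mutual information is concave in the input law, so
$$\mathbb E\,I_{\mu_J}(\gamma')\le I_\nu(\gamma'). \tag{6}$$

We next apply Shannon's random coding argument at $\gamma''$. Let $y=\sqrt{\gamma''}A+\xi$. Write $\phi(y\mid A)$ for its Gaussian likelihood and $q$ for its density averaged over codebooks. Define
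$$T(s)=\frac{P(s)\,\phi(y\mid s+a\omega(s))}{q(y)} .$$
The variable $\log T(S)$ is a sum of $J$ i.i.d. terms whose variances are bounded uniformly in $J$. By (5), its mean is
$$Jn^d(I_\nu(\gamma'')-h_n)\ge c_*J^{3/4}/2 .$$
Chebyshev's inequality gives $\Pr(T(S)\le e^{\sqrt J})=O(J^{-1/2})$.

Given $S$, $\omega(S)$ and $\xi$, the other codewords are still independent and uniform. Hence $\sum_{s\ne S}T(s)$ has conditional mean at most $1$, and it reaches $e^{\sqrt J}$ with probability at most $e^{-\sqrt J}$. Maximizing $T$ therefore recovers $S$ with error probability $O(J^{-1/2})$.

For each codebook, $h_n-I_{\mu_J}(\gamma'')=H(S\mid y)/N^d\ge0$. Fano's inequality shows that its mean is $O(J^{-1/2})$. By Markov's inequality, it is at most $J^{-1/4}$ with probability $1-O(J^{-1/4})$. Since mutual information is nonnegative, (6) lets us fix a codebook in this event such that
$$I_{\mu_J}(\gamma'')\ge h_n-J^{-1/4},\qquad I_{\mu_J}(\gamma')\le I_\nu(\gamma')+O(J^{-1/4}).$$

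Combining these bounds with (5) and the I-MMSE identity gives
$$M_{\mu_J}(\gamma')\ge\frac{2(I_{\mu_J}(\gamma'')-I_{\mu_J}(\gamma'))}{\gamma''-\gamma'}\ge c_*-o(1) \tag{7}$$
and
$$R_{\mu_J}(\gamma')\le h_n-I_{\mu_J}(\gamma'')+\tfrac12(\gamma''-\gamma')=O(J^{-1/5}). \tag{8}$$

**Step 3: restore stationarity.** Let $X'=\operatorname{Pack}_{1/J}(\mu_J)$. It is finite-valued and satisfies the amplitude bound in claim 1.

For large $J$, we have $W(\mu_J,p^N)\le a+W(\mu^{\otimes J},p^N)\le3a/2$. Use the same packing for $\mu_J$ and $p^N$, and couple the two fields cube by cube. Lemma 2 then gives $\bar d(X',X)\le3a/2+o(1)$. This proves claim 1.

Revealing the packing to the estimator gives $M_{X'}\ge(1-1/J)M_{\mu_J}$. Claim 2 follows from (7).

For claim 3, take a cube of side $JN$. It has $n^dJ^{d+1}$ sites, which is at most $J^{d+2}$ for large $J$. We bound the conditional entropy per site by three terms.

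- A site is the lowest corner of a packed cube with probability at most $N^{-d}\le1/J$. Describing the relevant part of the packing therefore costs $O(J^{-1}\log J)$.
- Given the packing, the packed cubes that lie entirely inside contribute at most $R_{\mu_J}(\gamma')$.
- The packed cubes that cross the boundary have relative volume $O(1/J)$ and entropy at most $h_n$ per site.

By (8), the total is $O(J^{-1/5})$. ∎

**Construction of the field.** Choose $a_0\in(\kappa,1)$. Since $M_{\pm a_0}(\gamma)\to a_0^2$ as $\gamma\to0$, there is $\gamma_0\in(0,1]$ with $M_{\pm a_0}(\gamma_0)>\kappa^2$. Let $X^{(0)}$ be i.i.d. with values in $\{0,(1-a_0)/2\}$ and with entropy in $(0,\gamma_0a_0^2/4)$. These choices satisfy the hypotheses of Lemma 5.

Given $(X^{(k-1)},\gamma_{k-1},a_{k-1})$, apply Lemma 5 with some $J=J_k$. Denote its outputs by $X^{(k)}$, $\gamma_k$ and $\mu_k$, where $\mu_k$ is the marginal on $\Lambda_{N_k}$. Put $a_k=J_k^{-1/11}$. Because $1/5>2/11$, we can take $J_k$ so large that
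$$R_{\mu_k}(\gamma_k)<\gamma_ka_k^2/4,\qquad \sqrt{a_k}<\gamma_k,\qquad a_k\le\min\{a_{k-1}/2,\ (1-a_0)/4\}.$$
The amplitudes sum to at most $(1-a_0)/2+a_0+(1-a_0)/2=1$. The hypotheses of Lemma 5 therefore hold again, and the induction continues.

We have $\bar d(X^{(k)},X^{(k+1)})\le2a_k$, and these distances are summable. The marginals thus converge to those of a stationary $[-1,1]$-valued field $X$, with $\bar d(X^{(k)},X)\le4a_k$. In particular, $X$ is Bernoulli.

**The threshold at resolution $N_k$.** Let $p$ be the marginal of $X$ on $\Lambda_{N_k}$, and put $\delta=\sqrt{a_k}$. By (4), $|I_p-I_{\mu_k}|\le24\delta^2$ on $[0,2]$.

The slope of $I_{\mu_k}$ is at least $\kappa^2/2$ below $\gamma_k$. Its total increase above $\gamma_k$ is at most $R_{\mu_k}(\gamma_k)\le\delta^2/4$. Comparing $M_p$ with difference quotients of $I_p$ gives
$$M_p(\gamma_k-\delta)\ge\kappa^2-96\delta,\qquad M_p(\gamma_k+\delta)\le97\delta .$$

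Fix $\tau\in(0,1/2)$, and let $t\ge1/2$ be the time corresponding to $\gamma_k-\delta$. Substituting $\lambda=(1-r)/r$, and splitting the integral at $\lambda=\sqrt{\gamma_k+\delta}$, we obtain
$$\int_\tau^t\frac{\rho_{N_k}(r)}{r^2}\,dr\le\sqrt{2\delta}+\frac{\sqrt{97\delta}}\tau\le\frac{11\sqrt\delta}{\tau}.$$
Here $\sqrt\delta=J_k^{-1/44}\le D^{-1/(44(d+2))}$. Lemma 4 now shows that every $L$-Lipschitz $G$ satisfies, for large $k$,
$$\|G(z)-\psi(z,1,\tau)\|\ge\sqrt{\kappa^2-96\delta}-\sqrt2\,\tau-\frac{11L}{\tau}D^{-1/(44(d+2))}.$$
This proves the claim along $N_k$ for $\tau>0$.

Apply this claim to the convolutional families in Theorem 3. It gives $\Delta_\tau(X)\ge\kappa-\sqrt2\,\tau$. The lower bound in Theorem 3 then covers uniformly Lipschitz families along all resolutions.

For $\tau=0$, use (1) to compare with a small positive time, and let that time tend to zero. ∎

### A.6 Proof of Theorem 5

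**Part (a).** Let $G(z)=\psi^{[n]}(z,1,\tau)$. Its Lipschitz constant is at most some $L_n$ that does not depend on $N$. Its law is the noised version of $p^{[n]}$, so
$$W(\operatorname{law}G(z),p_\tau)\le W(p^{[n]},p).$$

Define $E(x)=\psi(x,\tau,1)-\psi^{[n]}(x,\tau,1)$. By Lemma 1, $E$ is $(2/\tau)$-Lipschitz. This constant does not depend on $n$, so we can transfer (3) from $p_\tau$ to the law of $G(z)$:
$$\limsup_N\|E(G(z))\|\le\epsilon_n+2b_n/\tau .$$
Since $X$ is Bernoulli, the right side tends to zero by Lemma 2.

Fix $\eta\in(0,1/2)$. Choose $n$ so that $\|E(G(z))\|\le\eta$ and $W(p^{[n]},p)\le\eta$ for all large $N$. Set
$$Y(z,s)=\psi(G(z),\tau,s)-\frac{(s-1+\eta)_+}{\eta}\,E(G(z)).$$
We have $E(G(z))=\psi(G(z),\tau,1)-z$. Hence $Y(z,1)=z$ and $Y(z,\tau)=G(z)$. By Lemma 1, $Y(\cdot,s)$ is $(3L_n/\tau)$-Lipschitz for every $s$.

For $s\le1-\eta$, the curve $Y(z,\cdot)$ is an exact trajectory, so its residual is zero. For $s\ge1/2$, boundedness of $m$ gives
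$$|u(x,s)-u(x',s)|\le2|x-x'|+4\sqrt D .$$
On $[1-\eta,1]$, the residual thus has norm at most $1+2\eta+4\le6$. Therefore $\mathcal E_{\rm term}(Y)\le36\eta$, and it suffices to take $\eta\le\varepsilon/36$.

**Part (b).** As in Boffi et al. (2024), differentiate $g$ along the true trajectory:
$$g(z,1)-\psi(z,1,\tau)=\int_\tau^1(\partial_tg+\nabla g\,u)(\psi(z,1,t),t)\,dt .$$
By Cauchy–Schwarz, the squared norm of the left side is at most $\mathcal E_{\rm init}(g)$. Theorems 3 and 4 complete the proof. ∎

### A.7 The Examples

**Proof of Corollary 6.** The camera process is not isomorphic to a Bernoulli shift for $j=1$ (Kalikow, 1982) or $j=2$, and it is isomorphic to one for $j\ge3$ (den Hollander and Steif, 1997). In the last case it is a factor of i.i.d., so $\beta=0$.

On a fixed finite alphabet, a $\bar d$-limit of factors of i.i.d. is isomorphic to a Bernoulli shift (Ornstein, 1974). If $\beta=0$, rounding the approximating fields to the alphabet would exhibit the camera process as such a limit. So $\beta>0$ for $j\le2$.

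Let $V_N$ be the number of distinct sites seen in $N$ frames. Then
$$H(p^N)=N\log(2j)+\mathbb E[V_N]\log2 .$$
We have $\mathbb EV_N=O(\sqrt N)$ for $j=1$ and $\mathbb EV_N=O(N/\log N)$ for $j=2$ (Dvoretzky and Erdős, 1951). Thus $h_N-h$ is $O(N^{-1/2})$ and $O(1/\log N)$, respectively. Theorem 1(b) gives the stated bounds. ∎

**Proof of Proposition 7.** Let $p^+$ be the product, over the tiles of an $n$-grid, of the Ising measures with plus boundary conditions. Write $m^+$ and $\psi^+$ for its denoiser and flow map.

Use the variables $y=x/t$ and $\lambda=(1-t)/t$. The two flows become
$$\frac{dy}{d\lambda}=m,\qquad\frac{dy^+}{d\lambda}=m^+,\qquad y(0)=y^+(0)=z .$$
Each posterior is the corresponding Ising measure with an added external field $\lambda y$.

Condition on the spins outside a tile. Ferromagnetic Ising measures are stochastically increasing in their boundary conditions and external fields. Therefore $m_i(y)\le m_i^+(y')$ whenever $y\le y'$ coordinatewise. It follows that
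$$\frac d{d\lambda}(y_i-y_i^+)\le m_i^+(y\vee y^+)-m_i^+(y^+)\le\operatorname{Lip}(m^+)\,|(y-y^+)_+| .$$
Grönwall's inequality gives $y\le y^+$ for all $\lambda$.

Each coordinate of $\psi^+(z,1,\tau)-\psi(z,1,\tau)$ thus lies in $[0,2]$, where the upper bound uses $|m_i|,|m_i^+|\le1$. The square of such a coordinate is at most twice its value, so
$$\|\psi^+(z,1,\tau)-\psi(z,1,\tau)\|^2\le\frac2D\sum_{i\in\Lambda_N}\big(\mathbb E_{p^+}x_i-\mathbb EX_i\big).$$

The plus state is the decreasing limit of the finite-volume plus measures. The right side therefore tends to zero as $N\to\infty$ and then $n\to\infty$. For fixed $n$, the family $\psi^+(\cdot,1,\tau)$ acts tile by tile and is uniformly Lipschitz. Theorem 3 gives $\Delta_\tau(X)=0$. ∎
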